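# Estimating Motif Statistics of Large Networks as Accurately as the Best Weighted Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proved that random walks over connected subgraphs give asymptotically unbiased estimates of motif concentrations. Many other walks have been proposed since, and which of them works best depends on the unknown graph. We present a crawler that tunes its own walk, and we bound its error at every query budget, on every connected graph and from every seed. The leading term is within an absolute constant of that of the best walk in an infinite family. The family covers the main published walks and all weighted walks determined by local shape and rounded degrees. No mixing time or normalizing constant has to be known. We also construct $n$-node graphs on which the crawler needs polylogarithmically many queries, while any prescribed finite collection of fixed local walks needs $n^{\Omega(1)}$ steps.

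## 1. Introduction

The relative frequencies of small connected subgraphs, called motif concentrations, are a standard summary of the local structure of a network. When a network can only be crawled, they must be estimated from the neighbor lists of a few nodes. Wang et al. [2014] introduced the subgraph random walk (SRW) and the pairwise subgraph random walk (PSRW) for this task. Their main theorems state that the resulting estimators are asymptotically unbiased. They give no rate, and they leave open why one walk outperforms the other.

Later work added new walks and quantitative bounds [Chen et al. 2016; Paramonov et al. 2019; Bressan 2021]. Each bound concerns a walk that is chosen before the crawl begins. This choice matters. A walk on nodes can miss the hubs that carry most subgraphs, and a walk on subgraphs can be trapped by those hubs. Running several walks does not settle the matter, because a trapped walk can return a stable but wrong answer.

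We propose the self-tuning subgraph random walk (TSRW). With $B$ queries, and for a fixed motif size, its root mean square error is at most
$$
C\,\inf_a\left(\sqrt{\frac{v_a}{B}}+\operatorname{polylog}(nB)\,\frac{\tau_a}{B}\right).
$$
Here $a$ ranges over a cone of weighted walks, $v_a$ measures the asymptotic variance of walk $a$ on the graph at hand, $\tau_a$ is a relaxation time, and $C$ is an absolute constant (Theorem 3.1). One good walk in the cone is enough, however slowly the others mix.

This strengthens the earlier guarantees in two ways. On every graph, the leading term matches the variances of SRW, PSRW, the walks of Chen et al. and lifting, in the sense of Theorem 4.1. On some graphs, TSRW is exponentially faster than all of them (Theorem 4.2).

Section 2 describes the problem. Section 3 presents the method and the main theorem, and Section 4 compares it with existing methods. Sections 5 and 6 give related work and conclusions. All proofs are in the Appendix.

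## 2. Problem Formulation

Let $G$ be a connected undirected graph with $n$ nodes. Edges may carry labels, such as signs or directions, from a fixed finite alphabet. Write $C^{(j)}$ for the set of $j$-node connected induced subgraphs (CISes), which we identify with their node sets. For $2\le j<n$, the graph $G^{(j)}$ on $C^{(j)}$ joins CISes that share $j-1$ nodes. It is connected [Wang et al. 2014, Theorem 3.1]. We put $G^{(1)}=G$.

Fix $2\le k<n$. Let $N=|C^{(k)}|\ge2$, and let $\mu$ be the uniform distribution on $C^{(k)}$. For a measure $\nu$ we write $\nu(\varphi)=\sum_x\nu(x)\varphi(x)$. Let $f$ be the indicator of one isomorphism class of $k$-node CISes. The goal is to estimate its concentration
$$\omega=\mu(f).$$
Put $g=f-\omega$ on $C^{(k)}$ and $g=0$ elsewhere.

The crawler is given a seed $x_0\in C^{(k)}$ with the neighbor lists of its nodes. A query names a node that has already been seen and returns its labeled incident edges. The crawler also knows some bound $\bar n\ge n$, for example the size of the identifier space. This bound enters our results only through its logarithm.

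## 3. Weighted Subgraph Sampling Methods

We first define the walks with which we compete, and then the self-tuning walk. Table I collects the main notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $\Omega$ | CISes with at most $r$ nodes |
| $\pi_a,\ \mathcal E_a$ | stationary law and Dirichlet form of the weighting $a$ |
| $v_a,\ \tau_a$ | variance and relaxation parameters of $a$ |
| $\beta_1,\dots,\beta_M$ | base weightings |
| $q_j,\ s_j,\ \lambda_j$ | price, share and rate of $\beta_j$ |
| $B$ | number of steps, each costing at most one query |
| $H,\ L$ | size bound and $\lceil\log_2H\rceil$ |

### 3.1 Weighted subgraph random walks

Fix $r\ge k$ and let $\Omega=C^{(1)}\cup\dots\cup C^{(r)}$. A *move* is an ordered pair $(x,y)$ of distinct states such that $|x\setminus y|\le1$, $|y\setminus x|\le1$ and $x\cup y$ is connected. Thus a move adds, deletes or swaps one node. A *weighting* $a$ is a nonnegative function on moves such that $a(x,\cdot)$ can be computed from the neighbor lists of the nodes of $x$. Put
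$$
w_a(x)=\sum_ya(x,y),\qquad Z_a=\sum_xw_a(x),\qquad \pi_a=w_a/Z_a .
$$

The walk of $a$ proposes $y$ with probability $a(x,y)/w_a(x)$, queries the new node if there is one, and accepts with probability $\min\{1,a(y,x)/a(x,y)\}$. It is reversible with respect to $\pi_a$, and its Dirichlet form is
$$
\mathcal E_a(\varphi)=\frac1{Z_a}\sum_{\{x,y\}}\min\{a(x,y),a(y,x)\}\,(\varphi(x)-\varphi(y))^2 .
$$
Its Horvitz–Thompson estimator averages $f$ over the visited $k$-node CISes with weights $1/w_a$. For example, SRW has $a=1$ on the edges of $G^{(k)}$. Its Metropolis–Hastings version, MHSRW, has $a(x,y)=1/\deg_{G^{(k)}}(x)$ on these edges.

Let $v_a$ and $\tau_a$ be the least constants such that, for all $\varphi:\Omega\to\mathbb R$,
$$
\mu(g\varphi)^2\le v_a\,\mathcal E_a(\varphi),\qquad
(\pi_a+\mu)\big((\varphi-\mu(\varphi))^2\big)\le\tau_a\,\mathcal E_a(\varphi). \tag{1}
$$
Call $a$ *admissible* if $Z_a>0$ and $\tau_a<\infty$. Equivalently, its walk is irreducible on $\{w_a>0\}$ and this set contains $C^{(k)}$.

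These parameters have familiar meanings. Let $\sigma^2$ be the asymptotic variance of the estimator, and let $\sigma_0^2$ be its value for independent samples from $\pi_a$. Let $t_{\rm rel}$ be the inverse spectral gap, and let $R=\max_{x\in C^{(k)}}\mu(x)/\pi_a(x)$. Lemma A.1 shows that
$$
2v_a=\sigma^2+\sigma_0^2,\qquad v_a\le\omega(1-\omega)\tau_a,\qquad \tfrac12\le t_{\rm rel}\le\tau_a\le(1+R)\,t_{\rm rel}. \tag{2}
$$
In particular $v_a\le\sigma^2\le2v_a$ when the walk has nonnegative spectrum.

### 3.2 Self-tuning subgraph random walk (TSRW)

TSRW receives base weightings $\beta_1,\dots,\beta_M$ and competes with the cone $\mathcal K$ of all their nonnegative linear combinations. Write $w_j=w_{\beta_j}$ and $Z_j=Z_{\beta_j}$. TSRW also receives a number $H\ge\max\{2,B,M,|\Omega|\}$ such that all positive values of the $\beta_j$ lie in $[1/H,H]$. With a sufficiently large absolute integer constant $c_0$, set
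$$
L=\lceil\log_2H\rceil,\qquad m=32c_0^2M^5L^4,\qquad b=\frac{B}{6Mm}.
$$

For each $j$ the method keeps a *price* $q_j$ and an integer *share* $s_j\ge1$. Prices rise when a weighting consumes too many steps, which protects the walk against traps. Shares direct the budget to the weightings that reduce the variance most.

**Trial$(s)$.** Put $\lambda_j=bs_j/q_j$, $a_\lambda=\sum_j\lambda_j\beta_j$ and $w=\sum_j\lambda_jw_j$. Start at $x_0$, with a simulated clock and counters $\zeta_1,\dots,\zeta_M$ all equal to zero. Repeat the following at the current state $x$.

1. If $x\in C^{(k)}$, advance the clock by an exponential variable of rate $w(x)$, and set $Y_t=x$ on this time interval. If the clock has passed 2, return $\xi=\int_1^2f(Y_t)\,dt$.
2. Make one *step*. Add $w_j(x)/w(x)$ to $\zeta_j$ for every $j$. Propose $y$ with probability $a_\lambda(x,y)/w(x)$, and accept it with probability $a_\lambda(y,x)/(a_\lambda(x,y)+a_\lambda(y,x))$.
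3. If $\zeta_j>q_j$ for some $j$, double every such $q_j$ and *abort*.

**Est$(s)$.** Run $c_0^2M^2L$ independent pairs of trials, and compute $(\xi-\xi')^2/4$ for each pair. Split these values into $c_0L$ groups of equal size and return the median of the group means.

**Algorithm 1 (TSRW).**

1. Set $q_j=H^{-2}$ for all $j$.
2. *Tuning.* Set $s=(1,\dots,1)$. Repeat $M$ times: compute Est$(s+e_j)$ for every unit vector $e_j$, and replace $s$ by a candidate with the smallest estimate.
3. *Production.* Run Trial$(s)$ repeatedly, until $m$ production trials have been run in total. This count includes aborted trials and trials from earlier visits to this line.
4. Return the mean $\hat\omega$ of the values of all completed production trials.

After an abort the algorithm goes back to line 2, unless all $m$ production trials have been run. It returns 0 if it is about to make step $B+1$, or if no production trial was completed. It therefore makes at most $B$ queries.

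**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every connected graph, every seed, every admissible $a\in\mathcal K$ and every $\delta\in[H^{-2},1/2]$, with probability at least $1-\delta$,*
$$
|\hat\omega-\omega|\le C\sqrt{\frac{v_a\ln(1/\delta)}{B}}+C\,\frac{M^7L^5\,\tau_a}{B}. \tag{3}
$$
*Moreover, with the infimum over admissible $a\in\mathcal K$,*
$$
\sqrt{\mathbb E(\hat\omega-\omega)^2}\le C\inf_a\left(\sqrt{\frac{v_a}{B}}+\frac{M^7L^5\,\tau_a}{B}\right). \tag{4}
$$

**Remark.** The theorem implies asymptotic unbiasedness, with an explicit rate. The leading constant does not depend on $k$, $r$ or $M$. The algorithm is not told $a$, $v_a$, $\tau_a$ or any $Z_j$. No individual base weighting has to be admissible.

## 4. Comparison with Existing Methods

### 4.1 Comparison model

In this section $r$ and the label alphabet are fixed. We compare TSRW with two kinds of methods.

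*Degree-based walks.* The *type* of a move $(x,y)$ is the isomorphism class of the labeled graph induced on $x\cup y$, with $x$ and $y$ marked and with each node of $x$ tagged by $\lfloor\log_2\deg\rfloor$. A weighting is *degree-based* if it depends only on the type. These weightings form the cone generated by the $O(\log^r\bar n)$ type indicators. Changing weights by bounded factors changes $v_a$ and $\tau_a$ by bounded factors. Hence products of fixed powers of the degrees are also covered, up to constants.

*Walk-and-grow methods.* Such a method runs the simple random walk $(X_t)$ on $G^{(d)}$ for some $d\le k$. Put $\ell=k-d$. At time $t$ it tries to build CISes
$$X_t=S_0\subset S_1\subset\dots\subset S_\ell$$
by adding one node at a time, and it computes a weight $W_t\ge0$. It does so by a fixed rule that uses only $X_t,\dots,X_{t+\ell}$ and fresh random bits. If the attempt stops early, then $W_t=0$. The estimate is the $W_t$-weighted average of $f(S_\ell)$. We require that, in stationarity and after scaling $W_t$ by a constant,
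$$\mathbb E[W_t\mathbf 1(S_\ell=y)]=\mu(y)\qquad\text{for all }y\in C^{(k)}.$$

SRW is the case $d=k$. The methods of Chen et al. [2016] take $S_i=X_t\cup\dots\cup X_{t+i}$, and they qualify whenever they can reach every $k$-node CIS. PSRW is their case $d=k-1$. Ordered and unordered lifting from a simple random walk [Paramonov et al. 2019] take $d=1$ and extend $S_i$ along a uniformly random edge leaving it.

The *flux weighting* of a walk-and-grow method is given by stationary probabilities:
$$
a(x,y)=\Pr(X_0=x,X_1=y)\quad\text{for }x,y\in C^{(d)},
$$
$$
a(x,y)=a(y,x)=\Pr(S_i=x,S_{i+1}=y)\quad\text{for }x\subset y,\ |x|=d+i,\ 0\le i<\ell .
$$
All other moves have weight zero. For the methods just listed, multiply these probabilities by twice the number of edges of $G^{(d)}$. The first becomes 1 on each edge. The second becomes a sum, over histories inside $y$, of $\deg_{G^{(d)}}(S_0)$ times a product of one-step probabilities. All these factors can be read from the neighbor lists of $x$. So this is a weighting in the sense of Section 3.1, and the scaling affects neither $v_a$ nor $\tau_a$.

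The *standard list* consists of the type indicators, these $k+1$ flux weightings and the weighting of MHSRW. It has $M=O(\log^r\bar n)$, and we may take $L=O(\log(\bar nB))$.

### 4.2 Results on every graph

For a walk-and-grow method put $F_t=W_tg(S_\ell)$. Its asymptotic variance is $\sigma^2=\lim_B B^{-1}\operatorname{Var}(\sum_{t<B}F_t)$, and the variance of a single sample is $\sigma_0^2=\mathbb EF_0^2$. Let $t_{\rm rel}$ be the inverse spectral gap of the walk on $G^{(d)}$, and let $R=\max_y\mu(y)/\Pr(S_\ell=y)$.

**Theorem 4.1.** *The flux weighting $a$ of a walk-and-grow method satisfies*
$$
v_a\le6k^2(\sigma^2+\sigma_0^2),\qquad \tau_a=O(k^2R\,t_{\rm rel}).
$$
*For PSRW it satisfies $v_a\le3\sigma^2$ and $\tau_a=O(k^2t_{\rm rel})$. The implied constants are absolute.*

**Remark.** With the standard list, one run of TSRW obeys (3) for each of these methods. For fixed $k$ and constant confidence, the sample size that Chen et al. [2016, Theorem 3] require for relative error $\epsilon$ is at least of order $R\,t_{\rm rel}/(\omega\epsilon^2)$. By (2), our leading cost $v_a/(\omega\epsilon)^2$ is never of larger order. Our second cost is $R\,t_{\rm rel}/(\omega\epsilon)$ times a polylogarithmic factor. In addition, Theorem 3.1 lets us use the parameters of any other walk in the cone.

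### 4.3 Results on layered graphs

The freedom to use other walks can give an exponential gain. A *fixed local walk of radius $\rho$* assigns to each signed graph a finite Markov chain in which every state has an *anchor* node. It must satisfy two conditions.

* The states anchored at a node, their transition probabilities and the data recorded there are determined by the ball of radius $\rho$ around that node, together with fresh random bits. The next anchor lies in this ball.
* The chain has an unnormalized stationary measure in which the total mass anchored at a node is positive and depends only on the isomorphism class of its rooted ball.

The estimate may be any function of the record.

The second condition is what makes Horvitz–Thompson weights computable. For a walk on $G^{(d)}$, anchor the current CIS at a uniformly random one of its nodes. In this way SRW, PSRW, MSS [Wang et al. 2014], MHSRW, GUISE [Bhuiyan et al. 2012], the walks of Chen et al. and their non-backtracking versions are all fixed local walks of radius $O(k)$. So are lifting and waddling [Han and Sethu 2016].

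**Theorem 4.2.** *Let $k\ge3$, and fix any $p$ fixed local walks of radius $\rho$. There are a constant $\epsilon_0>0$, depending only on $k$, and arbitrarily large connected graphs with the following properties.*

*(a) Under every assignment of signs, some degree-based weighting has $v_a\le\tau_a=O(\log^3n)$. Hence, if $\bar n\le n^{O(1)}$, TSRW with the standard list has root mean square error at most $\epsilon$, for every class and every seed, with*
$$B=O\big(\epsilon^{-2}\log^3n+\epsilon^{-1}\log^{7r+8}(n/\epsilon)\big).$$

*(b) For each of the $p$ walks and each $B\le n^{1/(60p\rho)}$, there are an assignment of signs and a start state for which its $B$-step estimate of the concentration of the all-positive $k$-node star errs by at least $\epsilon_0$ with probability at least $0.4$. If the walk is the simple random walk on some $G^{(d)}$, the same holds when $B$ counts distinct queried nodes.*

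**Remark.** Part (b) bounds the actual error of the earlier methods. No sharper analysis of them, and no new fixed local walk, can give the guarantee of Theorem 3.1.

## 5. Related Work

Bhuiyan et al. [2012] and Wang et al. [2014] estimate motif statistics by walking on subgraphs. Chen et al. [2016] extend PSRW to walks on $G^{(d)}$ and prove a Chernoff bound. Han and Sethu [2016] and Paramonov et al. [2019] grow subgraphs from a walk on nodes. The latter bound the variance in terms of the largest degrees. Improving on Agostini et al. [2019] and Matsuno and Gionis [2020], Bressan [2021] samples an $\epsilon$-uniform CIS by a random walk in expected time $k^{O(k)}t_{\rm mix}(G)(d_{\max}/d_{\min})^{k-2}\log(n/\epsilon)$. His other samplers preprocess every node, so they do not apply to crawling.

The closest earlier work on tuning a crawler is that of Kurant et al. [2011], who choose edge weights by a stratification heuristic. Chak et al. [2023] study the bias that minimizes the asymptotic variance of a reweighted Langevin diffusion. For independent samples, He and Owen [2014] optimize mixture weights, Delyon and Portier [2018] prove an asymptotic oracle property, and Neufeld et al. [2014] compete in finite time with the best of several unbiased estimators. In our setting no independent or unbiased samples are available, and most candidate walks may be trapped. History-dependent walks [Doshi et al. 2023; Ding and Anantharam 2026] reduce the error in the limit of long runs on a fixed state space.

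TSRW borrows several known ideas. Penalizing overused moves is the flat-histogram idea of Wang and Landau [2001]. The acceptance rule is that of Barker [1965]. Tuning is a greedy version of the conductance design problem of Ghosh et al. [2008], and Est is a median of means [Alon et al. 1999]. The proofs use Thomson's principle [Lyons and Peres 2016, Chapter 2] and the spectral method for exponential moments [Lezaud 1998].

## 6. Conclusions

We replaced asymptotic unbiasedness by a finite-sample bound whose leading term is, up to an absolute constant, the best in a cone of weighted walks. The resulting crawler can be exponentially faster than any given fixed local walk.

The results are theoretical. The factor $M^7L^5$ has not been optimized, and we make no claim about practical budgets. Tuning is done for one motif class at a time. The benchmark in Theorem 3.1 does not include non-reversible walks, or estimators that sum over all visible extensions of a sample.

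## Appendix

**Lemma A.1.** *The relations (2) hold for every admissible $a$. Also, for every constant $\alpha$,*
$$(\pi_a+\mu)\big((\varphi-\mu(\varphi))^2\big)\le2(\pi_a+\mu)\big((\varphi-\alpha)^2\big). \tag{5}$$

*Proof.* Write $\pi=\pi_a$, let $P$ be the transition matrix, and put $F=g\mu/\pi$. Then $\mu(g\varphi)=\langle F,\varphi\rangle_\pi$, so $v_a=\langle F,(I-P)^{-1}F\rangle_\pi$. Summing covariances gives the standard formula $\sigma^2=2\langle F,(I-P)^{-1}F\rangle_\pi-\pi(F^2)$, and $\sigma_0^2=\pi(F^2)$. The second relation in (2) follows from Cauchy–Schwarz.

The left side of (5) equals
$$\operatorname{Var}_\pi\varphi+\operatorname{Var}_\mu\varphi+(\pi(\varphi)-\mu(\varphi))^2=\operatorname{Var}_\pi\varphi+\mu\big((\varphi-\pi(\varphi))^2\big).$$
The first form gives (5). The second lies between $\operatorname{Var}_\pi\varphi$ and $(1+R)\operatorname{Var}_\pi\varphi$. Finally, a spectral gap is at most 2. ∎

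**Setting for Lemmas A.2–A.4.** Fix an admissible $a\in\mathcal K$ and put $z_j=Z_j/N$. Rescale $a$ so that $a=a_{\lambda^*}$ with $\sum_j\lambda_j^*z_j=Mb$, taking $\lambda_j^*=0$ whenever $Z_j=0$. Thus $Z_a=MbN$. Define
$$
\gamma=\frac{b}{36\tau_a},\qquad u=\frac{72v_a}{Mb}+\frac1{\gamma^2},
$$
and assume that
$$\gamma\ge100ML. \tag{6}$$
Since $\tau_a\ge1/2$, we have $b\ge18\gamma\ge1$. Hence $2m\le H$ and $2Mb\le H$.

A trial with rates $\lambda$ moves from $x$ to $y\ne x$ with probability $c_\lambda(x,y)/w(x)$, where
$$\frac1{c_\lambda(x,y)}=\frac1{a_\lambda(x,y)}+\frac1{a_\lambda(y,x)}$$
and $c_\lambda=0$ if either weight vanishes. The conductance $c_\lambda$ is symmetric and is at least half the smaller weight. Put
$$
D_\lambda(\varphi)=\sum_{\{x,y\}}c_\lambda(x,y)(\varphi(x)-\varphi(y))^2 .
$$
Let $\Phi(\lambda)$ be the least constant with $N\mu(g\varphi)^2\le\Phi(\lambda)D_\lambda(\varphi)$ for all $\varphi$. Since $D_{\lambda^*}\ge\frac12MbN\mathcal E_a$,
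$$\Phi(\lambda^*)\le\frac{2v_a}{Mb}\le\frac u{36}. \tag{7}$$

Call the prices *sound* if, for every $j$,
$$\lambda_j^*q_j\le16\lambda_j^*z_j+2b\qquad\text{and}\qquad q_j\le2H^{12}.$$
The initial prices are sound, because $z_j\ge H^{-2}$ whenever $Z_j>0$. Sound prices satisfy
$$\sum_j\lambda_j^*q_j\le18Mb. \tag{8}$$
For any shares, it follows that $\lambda_j\ge b/q_j\ge\lambda_j^*/(18M)$. Hence $D_\lambda\ge(bN/36)\mathcal E_a$, and (1) gives
$$
D_\lambda(\varphi)\ge\gamma N\,(\pi_a+\mu)\big((\varphi-\mu(\varphi))^2\big). \tag{9}
$$
In particular, the component $\Omega'$ of $x_0$ in the network $c_\lambda$ contains $C^{(k)}$. Functions on $\Omega'$ are extended by zero.

In the three lemmas below the prices are sound and $\sum_js_j\le2M$. Trials are *free*, which means that aborts and the budget are ignored.

**Lemma A.2.** *With probability at least $1-2MH^{-8}$, throughout the first $B$ steps of a trial and for all $j$,*
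$$\lambda_j^*\zeta_j\le8\lambda_j^*z_j+b\qquad\text{and}\qquad\zeta_j\le H^{12}.$$

*Proof.* Fix $j$, and let $P$ be the transition matrix of a step on $\Omega'$. Applying (9) to the indicator of $x_0$ gives $w(x_0)\ge\gamma(1-1/N)\ge1$. Reversibility gives $P^i(x_0,x)\le w(x)/w(x_0)$. So the expected value of $\zeta_j$ after $B$ steps is at most $BZ_j\le H^4$. By Markov's inequality, the second bound fails with probability at most $H^{-8}$.

For the first bound, let $\chi$ be the indicator of $C^{(k)}$ and put
$$
\theta=\frac{\gamma}{2Mb},\qquad\kappa=4\theta\lambda_j^*z_j,\qquad\psi=\frac{\theta\lambda_j^*w_j}{w},\qquad\nu=(w+\kappa\chi)e^{-\psi}.
$$
We have $\psi\le\theta\lambda_j^*/\lambda_j\le18M\theta\le1/2$. Therefore
$$\nu\ge w-\theta\lambda_j^*w_j+\kappa\chi/2.$$
Next use $\varphi^2\le2\mu(\varphi)^2+2(\varphi-\mu(\varphi))^2$ and $\lambda_j^*w_j\le MbN\pi_a$. Together with (9), these give
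$$
\theta\lambda_j^*\sum_xw_j\varphi^2\le2\theta\lambda_j^*Z_j\,\mu(\varphi^2)+\gamma N\pi_a\big((\varphi-\mu(\varphi))^2\big)\le\frac\kappa2\sum_x\chi\varphi^2+D_\lambda(\varphi).
$$

The matrix $Q(x,y)=w(x)P(x,y)/\nu(x)$ is self-adjoint on $\ell^2(\Omega',\nu)$. The last two displays show that
$$\langle\varphi,Q\varphi\rangle_\nu=\sum_xw\varphi^2-D_\lambda(\varphi)\le\sum_x\nu\varphi^2 .$$
As $Q$ has nonnegative entries, its operator norm is at most 1.

Continue the walk beyond clock time 2, and let $t_i$ and $\zeta_j(i)$ be the clock and the counter after $i$ steps. The expectation of $\exp(\psi(x)-\kappa\cdot\text{waiting time at }x)$ is $w(x)/\nu(x)$. Hence
$$
\mathbb E\exp\big(\theta\lambda_j^*\zeta_j(i)-\kappa t_i\big)=(Q^i\mathbf 1)(x_0)\le\sqrt{\nu(\Omega')/\nu(x_0)}\le H^5 .
$$
For the last inequality, all rates and all totals $Z_1,\dots,Z_M$ are at most $H^3$, and $\kappa\le2\gamma\le H$. Thus $\nu(\Omega')\le2H^7$, while $\nu(x_0)\ge1/2$.

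If the first bound fails at step $i$ of the trial, then $t_i\le2$ and the exponent exceeds $\theta b\ge50L$. By Markov's inequality and a union bound over $i\le B$, this has probability at most $H^6e^{-50L}\le H^{-8}$. Summing over $j$ finishes the proof. ∎

**Lemma A.3.** *Let $U\ge\max\{\Phi(\lambda),u\}$. The value $\xi$ of a trial satisfies*
$$\mathbb Ee^{\theta(\xi-\omega)}\le(1+1/m)\,e^{2\theta^2U}\qquad\text{for }|\theta|\le\tfrac12U^{-1/2}. \tag{10}$$
*Moreover, with probability at least $1-H^{-8}$,*
$$|\mathrm{Est}(s)-\Phi(\lambda)|\le\frac{\max\{\Phi(\lambda),u\}}{4M}. \tag{11}$$

*Proof.* The process $Y$ is a continuous-time Markov chain on $C^{(k)}$. For $\varphi$ on $C^{(k)}$, let $\hat\varphi$ be its harmonic extension to $\Omega'$. Conditioning on the first step shows that the generator $-A$ of $Y$ is given by
$$(A\varphi)(x)=\sum_yc_\lambda(x,y)(\hat\varphi(x)-\hat\varphi(y)).$$
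Summation by parts shows that $A$ is symmetric and that $N\langle\varphi,A\varphi\rangle_\mu=D_\lambda(\hat\varphi)$. This is the minimum of $D_\lambda$ over all extensions of $\varphi$. So $\Phi(\lambda)=\langle g,A^{-1}g\rangle_\mu$, and by (9) the spectral gap of $A$ is at least $\gamma$.

The density of $Y_1$ with respect to $\mu$ is therefore within $Ne^{-\gamma}\le H^{-99}$ of 1. Consequently, the expectation of any nonnegative function of $\xi$ is within a factor $1\pm H^{-99}$ of its stationary value.

In stationarity, the Feynman–Kac formula gives
$$\mathbb Ee^{\theta(\xi-\omega)}=\langle\mathbf 1,e^{\theta\operatorname{diag}(g)-A}\mathbf 1\rangle_\mu .$$
We bound the largest eigenvalue of the exponent. Let $\mu(\varphi^2)=1$, $\varphi_0=\varphi-\mu(\varphi)$ and $E=\langle\varphi,A\varphi\rangle_\mu$. Since $|g|\le1$ and $|\theta|\le\gamma/2$,
$$
\theta\mu(g\varphi^2)-E=2\theta\mu(\varphi)\mu(g\varphi_0)+\theta\mu(g\varphi_0^2)-E\le2|\theta|\sqrt{UE}-E/2\le2\theta^2U .
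$$
This proves (10).

In stationarity we also have
$$\tfrac14\mathbb E(\xi-\xi')^2=\int_0^1(1-t)\langle g,e^{-tA}g\rangle_\mu\,dt .$$
For $\alpha\ge\gamma$, the integral $\int_0^1(1-t)e^{-\alpha t}dt$ lies between $(1-1/\gamma)/\alpha$ and $1/\alpha$. So the displayed quantity lies between $(1-1/\gamma)\Phi(\lambda)$ and $\Phi(\lambda)$. By (6), the corresponding mean for trials started at $x_0$ is within $\Phi(\lambda)/(8M)$ of $\Phi(\lambda)$.

Now take $U=\max\{\Phi(\lambda),u\}$. Applying (10) with $\theta=\pm\frac12U^{-1/2}$ gives $\mathbb E(\xi-\xi')^4=O(U^2)$. If $c_0$ is large, Chebyshev's inequality shows that each group mean is within $U/(8M)$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be that close with probability at most $e^{-c_0L/8}\le H^{-8}$. ∎

**Lemma A.4.** *If a tuning phase is completed and all its estimates satisfy (11), then its final rates satisfy $\Phi(\lambda)\le2u$.*

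*Proof.* A *flow* is an antisymmetric function $J$, supported on the moves with $c_\lambda>0$, such that $\sum_yJ(x,y)=g(x)$ for all $x$. Thomson's principle states that
$$
N\Phi(\lambda)=\min_J\sum_{\{x,y\}}\frac{J(x,y)^2}{c_\lambda(x,y)}=\min_J\sum_{(x,y)}\frac{J(x,y)^2}{a_\lambda(x,y)} .
$$
The minimizer has the form $J(x,y)=c_\lambda(x,y)(\varphi(x)-\varphi(y))$ with $\sum_xg\varphi=N\Phi(\lambda)$.

Let $J$ and $J^*$ be the minimizers for the current $\lambda$ and for $\lambda^*$. Summing over ordered moves, put
$$\Gamma_j=\frac1N\sum J^2\beta_j/a_\lambda^2 .$$
We have
$$\sum JJ^*/a_\lambda=\sum_{\{x,y\}}J^*(x,y)(\varphi(x)-\varphi(y))=N\Phi(\lambda).$$
Cauchy–Schwarz, (7) and (8) now give
$$
\Phi(\lambda)^2\le\Phi(\lambda^*)\sum_j\lambda_j^*\Gamma_j\le\frac{Mu}{2}\,\max_j\frac{b\,\Gamma_j}{q_j}.
$$

Increasing $s_j$ by one adds $\eta=b/q_j\le\lambda_j$ to $\lambda_j$. Since $\eta\beta_j\le a_\lambda$,
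$$\frac1{a_\lambda+\eta\beta_j}\le\frac1{a_\lambda}-\frac{\eta\beta_j}{2a_\lambda^2}.$$
Using $J$ as a test flow, we see that $\Phi$ drops by at least $b\Gamma_j/(2q_j)$. So the best candidate has a value
$$\Phi_{\rm best}\le\Phi-\frac{\Phi^2}{Mu}.$$
Put $\Psi=u/\max\{\Phi,u\}\in(0,1]$. The last inequality implies $\Psi_{\rm best}\ge\min\{1,\Psi+1/M\}$.

Let $\Phi'$ and $\Psi'$ belong to the chosen candidate. If $\Phi'\le u$, then $\Psi'=1$. Otherwise (11) gives
$$\Big(1-\frac1{4M}\Big)\Phi'\le\Big(1+\frac1{4M}\Big)\max\{\Phi_{\rm best},u\}.$$
In both cases $\Psi'\ge\Psi_{\rm best}-1/(2M)$. By induction, $\Psi\ge i/(2M)$ after $i\le M$ rounds. Hence $\Psi\ge1/2$ at the end. ∎

### A.1 Proof of Theorem 3.1

If (6) fails, then $B=O(M^2mL\tau_a)=O(M^7L^5\tau_a)$. In that case (3) holds because the error is at most 1. So assume (6), and put $U=2u$.

Give every planned trial its own independent randomness. Its free version is then defined even if the actual trial is aborted or never run. The same holds for the free version of each call to Est. A completed trial or call agrees with its free version.

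Call a production trial *good* if it starts with sound prices and $\Phi(\lambda)\le U$. This is decided before the trial starts. Consider the following failures among the first $2m$ trials and the calls to Est begun during them:

* a trial started with sound prices violates the bounds of Lemma A.2;
* the free version of a call started with sound prices violates (11);
* the free value of a good production trial has $|\xi-\omega|>20L\sqrt U$.

Given the past, their probabilities are at most $2MH^{-8}$, $H^{-8}$ and $H^{-8}$, the last by (10). Since $2m\le H$ and $M\le H$, some failure occurs with probability at most $3H^{-6}\le\delta/2$.

Suppose that no failure occurs. A price is doubled only when $q_j<\zeta_j$, so by Lemma A.2 the prices remain sound. Each price is then doubled at most $15L$ times, and there are at most $K=15ML\le m/2$ aborts. A tuning phase has at most $2c_0^2M^4L$ trials, so $K+1$ phases have at most $m$ trials. Thus the algorithm never starts trial number $2m+1$.

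The number of steps made in a trial equals $\sum_j\lambda_j\zeta_j$. Before the last step this is at most $\sum_j\lambda_jq_j\le2Mb$. So every trial has at most $3Mb$ steps, and the total is at most $6Mmb=B$. The algorithm therefore ends normally. By Lemma A.4, every production trial is good.

For $1\le i\le m$, let $\varepsilon_i$ be the free value of $\xi-\omega$ in the $i$th production trial if that trial exists and is good. Otherwise let $\varepsilon_i=0$. This definition does not condition on the absence of failures. Applying (10) successively gives
$$\mathbb E\exp\Big(\theta\sum_i\varepsilon_i\Big)\le e\cdot e^{2\theta^2Um}\qquad\text{for }|\theta|\le\tfrac12U^{-1/2}.$$
Let $l=\ln(12/\delta)\le5L\le m$, and take $\theta=\pm\frac12\sqrt{l/(mU)}$. Then $|\sum_i\varepsilon_i|\le3\sqrt{mUl}$, except with probability $2e^{1-l}\le\delta/2$.

Removing the aborted trials changes the sum by at most $20KL\sqrt U=O(\sqrt{mU})$ and leaves at least $m/2$ terms. Hence, with probability at least $1-\delta$,
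$$
|\hat\omega-\omega|=O\big(\sqrt{ul/m}\big),\qquad\text{where}\quad\frac um=\frac{432\,v_a}{B}+m\Big(\frac{216M\tau_a}{B}\Big)^2 .
$$
Since $M\sqrt{ml}=O(M^7L^5)$, this proves (3).

To obtain (4), integrate the tail bound (3). The remaining probability $H^{-2}$ contributes at most $H^{-2}\le(2\tau_a/B)^2$ to the mean square error. ∎

### A.2 Proof of Theorem 4.1

Use the normalization by probabilities, so that $1\le Z_a\le2\ell+1$. Let $P$, $\pi$ and $\mathcal E_P$ be the transition matrix, stationary law and Dirichlet form of $(X_t)$. Terms that involve an undefined $S_i$ are read as zero. Then
$$Z_a\mathcal E_a(\varphi)=\mathcal E_P(\varphi)+\Gamma,\qquad\text{where}\quad\Gamma=\sum_{i<\ell}\mathbb E\big(\varphi(S_{i+1})-\varphi(S_i)\big)^2 .$$

*Variance.* Let $\bar F(x)=\mathbb E[F_0\mid X_0=x]$, which has mean zero, and let $\Theta=\langle\bar F,(I-P)^{-1}\bar F\rangle_\pi$. We have
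$$\mu(g\varphi)=\mathbb E\big[F_0(\varphi(S_\ell)-\varphi(S_0))\big]+\langle\bar F,\varphi\rangle_\pi .$$
Its absolute value is at most $\sqrt{\ell\sigma_0^2\,\Gamma}+\sqrt{\Theta\,\mathcal E_P(\varphi)}$. By Cauchy–Schwarz,
$$v_a\le(2\ell+1)(\ell\sigma_0^2+\Theta). \tag{12}$$

The difference $F_t-\bar F(X_t)$ has variance at most $\sigma_0^2$. It has mean zero given $X_0,\dots,X_t$ and the random bits of earlier attempts. These differences are therefore uncorrelated at lags above $\ell$, and the sum of $B$ of them has variance at most $(2\ell+1)\sigma_0^2B$. The sequence $\bar F(X_t)$ has asymptotic variance $2\Theta-\pi(\bar F^2)$. Hence
$$2\Theta-\sigma_0^2\le2\sigma^2+2(2\ell+1)\sigma_0^2 .$$
Substituting in (12) and using $\ell\le k-1$ gives $v_a\le6k^2(\sigma^2+\sigma_0^2)$.

For PSRW, $\ell=1$ and $F_t$ is a symmetric function of $(X_t,X_{t+1})$. By reversibility, $\mathbb E[F_0F_t]=\langle\bar F,P^{t-1}\bar F\rangle_\pi$ for $t\ge1$. So $\sigma^2=\sigma_0^2+2\Theta$, and (12) gives $v_a\le3\sigma^2$.

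*Relaxation.* Let $\alpha=\pi(\varphi)$. For every $i$,
$$\mathbb E(\varphi(S_i)-\alpha)^2\le2t_{\rm rel}\,\mathcal E_P(\varphi)+2\ell\,\Gamma\le2(t_{\rm rel}+\ell)Z_a\mathcal E_a(\varphi).$$
If $|x|=d+i$, then $w_a(x)\le2\Pr(S_i=x)$. Also $\mu(y)\le R\Pr(S_\ell=y)$, and $R\ge1$. With (5) and $t_{\rm rel}\ge1/2$, we obtain $\tau_a=O((\ell+1)^2R\,t_{\rm rel})$.

For PSRW, $\Pr(S_1=y)$ is proportional to $I(y)(I(y)-1)$, where $I(y)\in[2,k]$ counts the $(k-1)$-node CISes in $y$. Hence $R\le k^2$. ∎

### A.3 Proof of Theorem 4.2

Implied constants in this proof depend only on $k$.

*The graphs.* Put $\Lambda=12\rho$, and let $h\ge\Lambda$ be a large multiple of $4p$. For $t\in\{0,\dots,h/2\}$ define
$$\psi(i)=\min\{t,\max\{0,|i|-h/4\}\}.$$
Choose integer intervals $I_{-h},\dots,I_h$, whose left and right endpoints both increase, with
$$
|I_i|=\Lambda h-2|i|-\psi(i),\qquad|I_i\cup I_{i+1}|=(\Lambda+1)h-\min\{\psi(i),\psi(i+1)\}.
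$$
Every interval has length at least $(\Lambda-3)h$. From one interval to the next, each endpoint advances by between $h$ and $4h$. So consecutive intervals overlap, while $I_{-h}$ and $I_h$ are disjoint.

Level $i$ of the graph $G_t$ consists of the $n_i=2^{|I_i|}$ bit strings indexed by $I_i$. Nodes in consecutive levels are adjacent if they agree on their common coordinates. There are no other edges.

The restrictions of one bit string on $\bigcup_iI_i$ form a path through all levels. Every node lies on such a path, and so does every pair of nodes from the two opposite end levels. Hence $G_t$ is connected. It is bipartite, and $2^{\Lambda h}\le n\le2^{\Lambda h+1}$.

Let $\Delta_i=2^{h+2|i|}$. A node in level $i$ has degree $2\Delta_i$ or $3\Delta_i$ if $|i|<h$, and degree $\Delta_h$ if $|i|=h$. So $\lfloor\log_2\deg\rfloor$ determines $|i|$.

Let $\iota(x)$ be the largest absolute level in a CIS $x$. Growing $x$ from a node of that level shows that, for $j\le k$, there are $O(n_i\Delta_i^{j-1})$ CISes with $j$ nodes and $\iota(x)=i$. Since $k\ge3$, the quantity $n_i\Delta_i^{k-1}$ at least doubles when $|i|$ increases by one. Each end level holds the centers of $n_h\binom{\Delta_h}{k-1}$ induced stars. Therefore $N\asymp n_h\Delta_h^{k-1}$. Moreover, the stars centered in one end level form a fraction at least $2\epsilon_0$ of $C^{(k)}$, for some $\epsilon_0=\epsilon_0(k)>0$.

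*Part (a), for every $t$.* For each move that adds or deletes a node and has $|x\cup y|\le k$, put
$$a(x,y)=\frac1{n_i\Delta_i^{|x\cup y|-1}},\qquad i=\iota(x).$$
Give all other moves weight zero. This weighting is degree-based and ignores signs.

For $|x|\le k$ let $W(x)=1/(n_i\Delta_i^{|x|-1})$, again with $i=\iota(x)$. Both $n_i$ and $\Delta_i$ change by bounded factors between consecutive levels. So, for a one-node extension $y$ of $x$ with $|y|\le k$,
$$\min\{a(x,y),a(y,x)\}\asymp W(y)\asymp W(x)/\Delta_{\iota(x)}.$$
A state $x$ has $O(\Delta_{\iota(x)})$ such extensions, so their total $W$-weight is $O(W(x))$. It follows that $w_a=O(W)$, with $w_a\asymp W$ on single nodes, and that $Z_a\asymp h$. Together with the estimate of $N$, this gives $\pi_a+\mu=O(W)$.

Fix $\varphi$ and let $D=Z_a\mathcal E_a(\varphi)$. Draw a uniformly random bit string and let $U_i$ be its restriction to $I_i$. The pair $(U_i,U_{i+1})$ is uniform over the edges between these two levels, whose number is of order $n_i\Delta_i$. Passing through the two-node state $\{U_i,U_{i+1}\}$ gives
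$$\sum_i\mathbb E\big(\varphi(U_i)-\varphi(U_{i+1})\big)^2=O(D).$$
By Cauchy–Schwarz, $\mathbb E(\varphi(U_i)-\varphi(U_h))^2=O(hD)$ for every $i$. Since $U_{-h}$ and $U_h$ are independent, $\operatorname{Var}\varphi(U_h)=O(hD)$ as well. With $\alpha=\mathbb E\varphi(U_h)$, we conclude that
$$\sum_{|x|=1}W(x)(\varphi(x)-\alpha)^2=\sum_i\mathbb E(\varphi(U_i)-\alpha)^2=O(h^2D).$$

Assign to each larger CIS a parent, obtained by deleting a node that is not a cut node. Comparing each state with its parent gives, for $2\le j\le k$,
$$\sum_{|y|=j}W(y)(\varphi(y)-\alpha)^2=O\Big(D+\sum_{|x|=j-1}W(x)(\varphi(x)-\alpha)^2\Big).$$
Hence $(\pi_a+\mu)((\varphi-\alpha)^2)=O(h^3)\,\mathcal E_a(\varphi)$. By Lemma A.1, $v_a\le\tau_a=O(h^3)$. The bound on $B$ follows from (4).

*Part (b).* Make all signs positive. Call levels $h-\rho,\dots,h$ the *top*, and levels $0,\dots,\rho$ the *middle*.

Balls of radius $\rho$ around middle nodes lie in levels $-\rho,\dots,2\rho$, where $\psi=0$. The subgraph induced on these levels does not depend on $t$.

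Balls around top nodes lie in levels $h-2\rho,\dots,h$, where $\psi=t$. In this range the advances of the endpoints do not depend on $t$. The common intersection of the intervals has length $l_0-t\ge(\Lambda-3-8\rho)h>0$, where $l_0$ does not depend on $t$. The bits in this intersection are preserved along edges. So these levels induce $2^{l_0-t}$ disjoint copies of a graph that does not depend on $t$.

For each fixed local walk, the ratio of the stationary mass of the top to that of the middle is therefore a positive constant times $2^{-t}$. Put $T=2^{h/(4p)}$. The ratio lies strictly between $1/T$ and $T$ for at most $h/(2p)$ values of $t$. There are $h/2+1$ values, so we can choose one $t$ for which this happens for none of the $p$ walks.

Fix one of the walks. Start it from its stationary measure conditioned on the heavier of the two zones. At any given time it is in the lighter zone with probability at most $1/T$. Since $B\le2\cdot2^{h/(5p)}=o(T)$, there is a start state from which it avoids the lighter zone for $B$ steps with probability $1-o(1)$.

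A walk that avoids the top sees no node of level $h$. A walk that starts in the top and avoids the middle sees no node of level $-h$. Make all edges incident to the unseen end level negative. This lowers the concentration of the all-positive star by at least $2\epsilon_0$. With the same random bits, the outputs on the two signed graphs agree with probability $1-o(1)$. So on one of the two graphs the error is at least $\epsilon_0$ with probability at least $1/2-o(1)$.

Finally, consider the simple random walk on $G^{(d)}$ for a fixed $d$. Every node of $G_t$ has degree at least $2^h$. Hence every state has at least $2^h-d$ neighbors in $G^{(d)}$, and at most $d$ of them add any given node. The probability that one of the first $B$ steps adds a previously visited node is at most $dB(B+d)/(2^h-d)=o(1)$. With probability $1-o(1)$, a budget of $B$ distinct nodes is thus spent within $B$ steps, and the same argument applies. ∎
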